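# A short proof of the $O(1/D)$ bound for mis-specified loadings in the Gaussian 1-factor model

Claude

*Autonomous unpublished manuscript*

**Abstract** For a $D$-dimensional Gaussian 1-factor model with weak residual dependence, Fan and Joe state that the loadings of the best Kullback-Leibler approximation with conditional independence are within $O(1/D)$ of the true loadings. A short proof is given that does not use the Hessian. It assumes that the true and fitted loadings are bounded away from $\pm1$, that the mean squared true loading is bounded away from 0, and that the residual covariance matrix has bounded absolute row sums. The bound is uniform over the variables, up to a common sign. The restriction on the fitted loadings can be dropped if correlations between observed variables stay at distance $e^{-o(D)}$ from $\pm1$, but not in general. A short consistency proof is also given for the proxy in the 1-factor copula model with weak Gaussian residual dependence, assuming that the quasi-log-likelihood has a continuous limit with a separated optimum.

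## 1 Introduction

With many observed variables, conditional independence given a latent variable is seldom exact. Fan and Joe [6] study the proxies (estimates of latent variables) of [5] when weak residual dependence is present but ignored. If the loadings are estimated from a large sample, the quasi-maximum likelihood estimator approaches the minimizer of a Kullback-Leibler (KL) divergence [10]. One then needs to know how far this minimizer is from the true loadings.

Theorem 4 of [6] gives the answer $O(1/D)$ for the Gaussian 1-factor model. We take it as the main theorem of [6], since it is the step from known to estimated parameters and has by far the longest proof. That proof uses three lemmas to find the orders of the entries of the score, the Hessian and the inverse Hessian.

This article replaces those lemmas by one comparison of objective values and one first derivative. The theorem in [6] assumes that the loading parameters are bounded away from $\pm1$, and this can be read in two ways.

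- If it applies to both true and fitted loadings, the result is Theorem 1 below, with no further hypothesis.
- If it applies only to the true loadings, the result for the global minimizer can fail (Example 1). Theorem 2 proves it when no two observed variables have a correlation exponentially close to $\pm1$.

The closest earlier work other than [6] is by Bai and Li [1, 2]. They analyze sample estimators of $p$-factor models with the fitted residual variances in a compact set, and [2] obtains a $1/D$ term in the rate under residual dependence. The plan of first comparing likelihood values and then using the first-order conditions is theirs; see also [4]. Barigozzi [3] gives another route to the sample results, through principal components. The fixed-point equation (4) below is the classical likelihood equation of factor analysis [8]. What is added here is a direct, deterministic derivation of the uniform bound, including the location of the global minimizer.

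Section 2 has the model and notation. Section 3 states the bounds for the loadings. Section 4 concerns proxies, and includes a version of the copula result in Theorem 3 of [6]. Section 5 has the conclusions, and the proofs are in Section 6.

## 2 The 1-factor model with residual dependence

The subscript $D$ is suppressed on vectors and matrices.

**Definition 1.** (Gaussian 1-factor model with residual dependence). Let

$$Z_j=\alpha_jW+\psi_j\varepsilon_j,\qquad \psi_j^2=1-\alpha_j^2,\qquad j=1,\dots,D, \tag{1}$$

where $W\sim\mathcal N(0,1)$ is independent of $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\boldsymbol\Omega)$, and $\boldsymbol\Omega=(\omega_{jk})$ is a correlation matrix. With $\boldsymbol\Gamma=(\gamma_{jk})=(\psi_j\psi_k\omega_{jk})$, the correlation matrix of $\boldsymbol Z$ is $\boldsymbol R=(r_{jk})=\boldsymbol\alpha\boldsymbol\alpha^\top+\boldsymbol\Gamma$. It is taken to be positive definite, so that $\boldsymbol Z$ has a density.

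The fitted model ignores the residual dependence. For $\boldsymbol\beta\in(-1,1)^D$, its correlation matrix is $\boldsymbol\Sigma(\boldsymbol\beta)=\boldsymbol\beta\boldsymbol\beta^\top+\operatorname{diag}(1-\beta_j^2)$. The KL divergence from the true density is $\frac12\{F(\boldsymbol\beta)-\log|\boldsymbol R|-D\}$, where

$$F(\boldsymbol\beta)=\log|\boldsymbol\Sigma(\boldsymbol\beta)|+\operatorname{trace}[\boldsymbol\Sigma(\boldsymbol\beta)^{-1}\boldsymbol R]. \tag{2}$$

Since $F(-\boldsymbol\beta)=F(\boldsymbol\beta)$, the loadings are determined only up to a common sign. The proxy for $W$ in the fitted model is $\boldsymbol u^\top\boldsymbol Z$, with weights $\boldsymbol u=\boldsymbol\Sigma(\boldsymbol\beta)^{-1}\boldsymbol\beta$.

## 3 Differences between KL minimizers and true loadings

**Assumption 1** There are constants $a<1$, $\kappa>0$ and $M<\infty$ such that, for all large $D$,

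$$\text{(i) }\max_j|\alpha_j|\le a,\qquad \text{(ii) }\sum_j\alpha_j^2\ge\kappa D,\qquad \text{(iii) }\max_j\sum_k|\gamma_{jk}|\le M.$$

Conditions (i) and (iii) are stated in Theorem 4 and Assumption 4 of [6]. Condition (ii) is the form in which the super-population assumption enters the proof there, where $\sum_j\alpha_j^2/\psi_j^2$ must be of exact order $D$. No sampling or exchangeability assumption is needed here.

### 3.1 Fitted loadings bounded away from $\pm1$

**Theorem 1.** *(Uniform bound for the KL minimizer). Suppose Assumption 1 holds, and fix $b\in(a,1)$. For all large $D$, every minimizer $\boldsymbol\beta^*$ of $F$ over $[-b,b]^D$ is an interior point, and there is a sign $\sigma\in\{-1,1\}$ such that*

$$\max_j|\beta_j^*-\sigma\alpha_j|\le K/D. \tag{3}$$

*The constant $K$ depends only on $a,b,\kappa,M$.*

*Proof.* See Section 6.1.

A global minimizer whose entries stay bounded away from $\pm1$ also minimizes $F$ over such a cube, so (3) applies to it.

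*Remark 1.* The idea is that a stationary point of $F$ satisfies

$$\boldsymbol\beta=\boldsymbol R\boldsymbol u=(\boldsymbol\alpha^\top\boldsymbol u)\,\boldsymbol\alpha+\boldsymbol\Gamma\boldsymbol u. \tag{4}$$

The inequality $F(\boldsymbol\beta)\le F(\boldsymbol\alpha)$ forces every weight $u_j$ to be $O(D^{-1})$. Hence every entry of $\boldsymbol\Gamma\boldsymbol u$ is $O(D^{-1})$. Multiplying (4) by $\boldsymbol u^\top$ then shows that $(\boldsymbol\alpha^\top\boldsymbol u)^2=1+O(D^{-1})$.

### 3.2 Unrestricted fitted loadings

Let $\rho_D=\min_{j\ne k}(1-|r_{jk}|)$.

**Theorem 2.** *(Global KL minimizer). Suppose Assumption 1 holds and $\log\rho_D=o(D)$. Let $b=(1+a)/2$. For all large $D$, the function $F$ attains its minimum over $(-1,1)^D$. Every minimizer lies in $[-b,b]^D$ and therefore satisfies (3).*

*Proof.* See Section 6.2.

Since $|\alpha_j\alpha_k|+\psi_j\psi_k\le1$, we have $1-|r_{jk}|\ge(1-a^2)(1-|\omega_{jk}|)$. So the extra condition holds whenever the residual correlations are bounded away from $\pm1$. The next example shows that it cannot be omitted, or even weakened to $\log\rho_D=O(D)$.

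*Example 1.* Let $\alpha_j=2^{-1/2}$ for all $j$. Let $r_{2k-1,2k}=(1-e^{-4k})^{1/2}$ for $k\ge1$, and let all other correlations be $1/2$. Then $\boldsymbol\Gamma$ is block diagonal and positive definite, and Assumption 1 holds with $M=1$.

Take $D$ even, and let $\boldsymbol\beta$ tend to the last column of $\boldsymbol R$. By (13) below,

$$F(\boldsymbol\beta)\to D+\sum_{j<D}\log(1-r_{jD}^2)\le D-2D=-D.$$

On $[-\frac34,\frac34]^D$, however, $F\ge\log|\boldsymbol\Sigma|\ge D\log\frac7{16}>-D$. Thus no point whose entries are all within $0.04$ of those of $\boldsymbol\alpha$, or of $-\boldsymbol\alpha$, is a global minimizer. The best fit uses the factor to explain one nearly duplicated pair of variables.

## 4 Consistency of proxies

### 4.1 Gaussian factor models

**Corollary 1.** *(Proxy with mis-specified loadings). Under the conditions of Theorem 1 or Theorem 2, the proxy computed from $\boldsymbol\beta^*$ satisfies $\mathrm E(\boldsymbol u^\top\boldsymbol Z-\sigma W)^2=O(D^{-1})$.*

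*Proof.* See the end of Section 6.1.

*Remark 2.* With known loadings only a variance calculation is needed, as in Theorems 1 and 2 of [6]. Let $\boldsymbol Z=\boldsymbol A\boldsymbol W+\boldsymbol\Psi\boldsymbol\varepsilon$ have a fixed number of factors, with $\boldsymbol\Psi=\operatorname{diag}(\psi_j)$. Put $\boldsymbol N=(\boldsymbol I+\boldsymbol A^\top\boldsymbol\Psi^{-2}\boldsymbol A)^{-1}$ and $\boldsymbol B=\boldsymbol\Psi^{-2}\boldsymbol A\boldsymbol N$. The error of the proxy is

$$\boldsymbol B^\top\boldsymbol Z-\boldsymbol W=-\boldsymbol N\boldsymbol W+\boldsymbol B^\top\boldsymbol\Psi\boldsymbol\varepsilon.$$

Suppose the $\psi_j$ are bounded away from 0 and the eigenvalues of $\boldsymbol A^\top\boldsymbol A$ are at least $\kappa D$. Then all entries of $\boldsymbol N$ and $\boldsymbol B$ are $O(D^{-1})$. The mean squared error is therefore $O(D^{-1})$ if $\sum_{j,k}|\gamma_{jk}|=O(D)$.

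### 4.2 The 1-factor copula model

Let $c_{j0}$ be the known copula density of the observed $U_j$ and the latent $V$, with conditional distribution function $C_{j|0}$. Fix $v^0\in(0,1)$ and condition throughout on $V=v^0$. Suppose the residual copula is Gaussian, so that the variables $E_j=\Phi^{-1}(C_{j|0}(U_j|v^0))$ are jointly normal with a non-singular correlation matrix $(\omega_{jk})$. The proxy of [5] is

$$\widetilde v_D=\frac{\int_0^1v\,e^{-DL_D(v)}\,\mathrm dv}{\int_0^1e^{-DL_D(v)}\,\mathrm dv},\qquad L_D(v)=-\frac1D\sum_{j=1}^D\log c_{j0}(U_j,v). \tag{5}$$

**Assumption 2** With probability one, $L_D$ converges pointwise on $(0,1)$ to a finite continuous function $L$, and there is a $v^*\in(0,1)$ such that

$$\liminf_{D\to\infty}\ \inf_{|v-v^*|\ge\epsilon}L_D(v)>L(v^*)\qquad\text{for every }\epsilon>0.$$

Both $L$ and $v^*$ may be random, and it is not assumed that $v^*=v^0$.

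**Theorem 3.** *(Consistency of the copula proxy). If Assumption 2 holds and $\sum_{j,k\le D}|\omega_{jk}|=o(D^2)$, then $\widetilde v_D\to v^0$ almost surely.*

*Proof.* See Section 6.3.

*Remark 3.* Theorem 3 of [6] assumes a global minimum of the limiting function, together with regularity conditions that support a Laplace approximation. Assumption 2 is one precise form of that hypothesis. We do not claim that it follows from the wording in [6], so Theorem 3 is a version of that result rather than a restatement. It needs no bounds on derivatives of the linking copulas, no stochastic monotonicity, and no condition on the inverse residual correlation matrix.

## 5 Conclusion

Under Assumption 1, with fitted loadings bounded away from $\pm1$, the $O(D^{-1})$ bound comes from two facts. The fitted loadings are the covariances of the observed variables with the proxy, and each variable has weight $O(D^{-1})$ in the proxy. With unrestricted fitted loadings, the only further obstacle is a nearly duplicated pair of variables. The corresponding bounds for estimated parameters in bi-factor and copula models are not treated here.

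## 6 Proofs

### 6.1 Proof of Theorem 1

*Proof.* For $\boldsymbol\beta\in(-1,1)^D$, put

$$q_j=\frac{\beta_j^2}{1-\beta_j^2},\qquad q=\sum_jq_j,\qquad w_j=\frac{\beta_j}{1-\beta_j^2},\qquad h(x)=-\log(1-x^2).$$

Then $\beta_jw_j=q_j$, $w_j^2=q_j(1+q_j)$ and $h(\beta_j)=\log(1+q_j)$. The rank-one update formulas give

$$\boldsymbol\Sigma^{-1}=\operatorname{diag}(1+q_j)-\frac{\boldsymbol w\boldsymbol w^\top}{1+q},\qquad \log|\boldsymbol\Sigma|=\log(1+q)-\sum_jh(\beta_j).$$

Hence $\boldsymbol u=\boldsymbol w/(1+q)$ and, because $r_{jj}=1$,

$$F(\boldsymbol\beta)=D-\sum_jh(\beta_j)+\log(1+q)+q-\frac{\boldsymbol w^\top\boldsymbol R\boldsymbol w}{1+q}. \tag{6}$$

By (iii) and symmetry, $\boldsymbol\Gamma$ has operator norm at most $M$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_2$. All implied constants below depend only on $a,b,\kappa,M$.

**Step 1: The weights are small.** At the point $\boldsymbol\alpha$, we have $\boldsymbol w^\top\boldsymbol R\boldsymbol w\ge(\boldsymbol\alpha^\top\boldsymbol w)^2=q^2$ and $q=O(D)$. So (6) gives

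$$F(\boldsymbol\alpha)\le D-\sum_jh(\alpha_j)+O(\log D). \tag{7}$$

At any point $\boldsymbol\beta$, the Cauchy-Schwarz inequality and (iii) give

$$(\boldsymbol\alpha^\top\boldsymbol w)^2\le q\sum_j\alpha_j^2(1+q_j)\le q(\|\boldsymbol\alpha\|_2^2+q),\qquad \boldsymbol w^\top\boldsymbol\Gamma\boldsymbol w\le Mq(1+q).$$

Since $h(\beta_j)\le q_j$, it follows from (6) that $F(\boldsymbol\beta)\ge D-\|\boldsymbol\alpha\|_2^2-(1+M)q$.

From now on, let $\boldsymbol\beta$ minimize $F$ over $[-b,b]^D$, so that $F(\boldsymbol\beta)\le F(\boldsymbol\alpha)$. Combine the two bounds, using $h(x)\ge x^2+x^4/2$ and $\sum_j\alpha_j^4\ge\kappa^2D$. This gives $(1+M)q\ge\kappa^2D/2-O(\log D)$. As $|w_j|\le(1-b^2)^{-1}$,

$$(1+q)^{-1}=O(D^{-1}),\qquad \|\boldsymbol u\|_\infty=O(D^{-1}). \tag{8}$$

**Step 2: The fixed-point equation.** Let $t=\boldsymbol\alpha^\top\boldsymbol u$ and

$$\tau=\boldsymbol u^\top\boldsymbol R\boldsymbol u+(1+q)^{-1}=t^2+\boldsymbol u^\top\boldsymbol\Gamma\boldsymbol u+(1+q)^{-1}. \tag{9}$$

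Differentiate (6), using $\partial q_j/\partial\beta_j=2\beta_j(1+q_j)^2$ and $\partial w_j/\partial\beta_j=(1+\beta_j^2)(1+q_j)^2$. The result is

$$\frac{\partial F}{\partial\beta_j}=2(1+q_j)^2(1+\beta_j^2)\,s_j,\qquad s_j=\beta_j\Big(1+\frac{\tau-1}{1+\beta_j^2}\Big)-(\boldsymbol R\boldsymbol u)_j. \tag{10}$$

Since $\boldsymbol u^\top\boldsymbol\beta=q/(1+q)$,

$$\boldsymbol u^\top\boldsymbol s=(1-\tau)(1-\theta),\qquad \theta=\sum_j\frac{u_j\beta_j}{1+\beta_j^2}\le\frac q{1+q}<1. \tag{11}$$

Moving $\beta_j$ toward 0 keeps $\boldsymbol\beta$ in the cube, so minimality gives $\beta_js_j\le0$ for every $j$. As $u_j$ has the sign of $\beta_j$, (11) yields $\tau\ge1$. Consequently

$$1+\frac{\tau-1}{1+\beta_j^2}\ge\frac{1+\tau}2\ge\sqrt\tau,\qquad |(\boldsymbol R\boldsymbol u)_j|\le a|t|+M\|\boldsymbol u\|_\infty\le a\sqrt\tau+O(D^{-1}).$$

If $|\beta_j|=b$, then $\operatorname{sign}(\beta_j)s_j\ge(b-a)\sqrt\tau-O(D^{-1})>0$ for large $D$, which contradicts $\beta_js_j\le0$. So $\boldsymbol\beta$ is interior and $\boldsymbol s=\mathbf 0$. Now (11) gives $\tau=1$, and (10) gives $\boldsymbol\beta=\boldsymbol R\boldsymbol u=t\boldsymbol\alpha+\boldsymbol\Gamma\boldsymbol u$.

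**Step 3: The bound.** By (8) and (9) with $\tau=1$,

$$0\le1-t^2=\boldsymbol u^\top\boldsymbol\Gamma\boldsymbol u+(1+q)^{-1}\le MD\|\boldsymbol u\|_\infty^2+(1+q)^{-1}=O(D^{-1}).$$

With $\sigma=\operatorname{sign}(t)$, we conclude that

$$\|\boldsymbol\beta-\sigma\boldsymbol\alpha\|_\infty\le(1-|t|)+M\|\boldsymbol u\|_\infty=O(D^{-1}).\qquad\square$$

Corollary 1 also follows from Step 3, because $\mathrm E(\boldsymbol u^\top\boldsymbol Z-\sigma W)^2=(1-|t|)^2+\boldsymbol u^\top\boldsymbol\Gamma\boldsymbol u$.

### 6.2 Proof of Theorem 2

*Proof.* Extend $F$ to $[-1,1]^D$ by (2), with $F=\infty$ where $\boldsymbol\Sigma$ is singular. If $\lambda_1,\dots,\lambda_D$ are the eigenvalues of $\boldsymbol\Sigma$, then $F\ge\sum_i\{\log\lambda_i+\lambda_{\min}(\boldsymbol R)/\lambda_i\}$. So $F\to\infty$ as $\boldsymbol\Sigma$ approaches a singular matrix, and $F$ attains its minimum on the closed cube.

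Let $\boldsymbol\beta$ be any minimizer on the closed cube, and let $m$ be an index with the largest $|\beta_j|$. It suffices to show that $|\beta_m|\le b$ for large $D$.

**Step 1: Properties of the minimizer.** We show that there is a vector $\boldsymbol u$ with

$$\boldsymbol\beta=\boldsymbol R\boldsymbol u,\qquad \boldsymbol u^\top\boldsymbol R\boldsymbol u\le1,\qquad \|\boldsymbol u\|_2\le1,\qquad F(\boldsymbol\beta)\ge D-\sum_{j\ne m}h(\beta_j). \tag{12}$$

Suppose $|\beta_m|<1$, and take $\boldsymbol u=\boldsymbol w/(1+q)$. Then $\boldsymbol s=\mathbf 0$, so (9)–(11) give $\boldsymbol\beta=\boldsymbol R\boldsymbol u$ and $\boldsymbol u^\top\boldsymbol R\boldsymbol u=q/(1+q)$. Also $\|\boldsymbol u\|_2^2=\sum_jq_j(1+q_j)/(1+q)^2\le1$. The last two terms of (6) cancel, and $\log(1+q)\ge h(\beta_m)$. This proves (12).

Suppose instead that $|\beta_m|=1$; by the sign symmetry, take $\beta_m=1$. Since $\boldsymbol\Sigma$ is non-singular, $|\beta_j|<1$ for $j\ne m$. In the fitted model, the other variables are conditionally independent $\mathcal N(\beta_jZ_m,1-\beta_j^2)$ given $Z_m$. Hence, on this face of the cube,

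$$F(\boldsymbol\beta)=1+\sum_{j\ne m}\Big\{\log(1-\beta_j^2)+\frac{1-r_{jm}^2+(\beta_j-r_{jm})^2}{1-\beta_j^2}\Big\}. \tag{13}$$

The $j$th term is at least $1-h(r_{jm})$, with equality exactly when $\beta_j=r_{jm}$. So $\boldsymbol\beta$ is the $m$th column of $\boldsymbol R$, and (12) holds with $\boldsymbol u$ equal to the $m$th unit vector.

**Step 2: Only $\beta_m$ can be very close to $\pm1$.** Let $Y=\boldsymbol u^\top\boldsymbol Z$, and let $\sigma_j\in\{-1,1\}$ satisfy $\sigma_j\beta_j=|\beta_j|$. By (12), $\mathrm E(\sigma_jZ_j-Y)^2\le2(1-|\beta_j|)$ for every $j$. For $j\ne m$, the triangle inequality in $L^2$ gives

$$2\rho_D\le\mathrm E(\sigma_jZ_j-\sigma_mZ_m)^2\le8(1-|\beta_j|).$$

Therefore $h(\beta_j)\le\log(4/\rho_D)=o(D)$ for $j\ne m$.

**Step 3: Comparison with $\boldsymbol\alpha$.** Write $\boldsymbol\beta=t\boldsymbol\alpha+\boldsymbol\delta$, where $t=\boldsymbol\alpha^\top\boldsymbol u$ and $\boldsymbol\delta=\boldsymbol\Gamma\boldsymbol u$. By (12), $t^2+\boldsymbol u^\top\boldsymbol\Gamma\boldsymbol u\le1$ and $\|\boldsymbol\delta\|_2\le M$. Hence at most $M^2/(b-a)^2$ indices have $|\beta_j|>b$.

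For each of the other indices, the mean-value theorem and the power series of $h$ give

$$h(\beta_j)\le h(t\alpha_j)+h'(b)|\delta_j|\le t^2h(\alpha_j)+h'(b)|\delta_j|.$$

Using $\sum_j|\delta_j|\le M\sqrt D$, and Step 2 for the exceptional indices,

$$\sum_{j\ne m}h(\beta_j)\le t^2\sum_jh(\alpha_j)+o(D).$$

On the other hand, $F(\boldsymbol\beta)\le F(\boldsymbol\alpha)$, (7) and (12) show that the left side is at least $\sum_jh(\alpha_j)-O(\log D)$. Since $\sum_jh(\alpha_j)\ge\kappa D$, it follows that $t^2\to1$.

Finally, the Cauchy-Schwarz inequality gives $\delta_m^2\le\gamma_{mm}\,\boldsymbol u^\top\boldsymbol\Gamma\boldsymbol u\le1-t^2$. Thus $|\beta_m|\le a+o(1)$, which is less than $b$ for large $D$. $\square$

### 6.3 Proof of Theorem 3

The argument follows Wald [9], with Gebelein's inequality [7] in place of independence. That inequality states that if $(X,Y)$ is standard bivariate normal with correlation $\omega$, and $f(X)$ and $g(Y)$ are square integrable, then

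$$|\operatorname{Cov}(f(X),g(Y))|\le|\omega|\,\{\operatorname{Var}f(X)\operatorname{Var}g(Y)\}^{1/2}.$$

*Proof.* **Step 1: $v^*=v^0$.** Fix $v\in(0,1)$ and $\eta\in(0,1)$, and let

$$X_j=\log\{\eta+c_{j0}(U_j,v)/c_{j0}(U_j,v^0)\}.$$

As $U_j$ has density $c_{j0}(\cdot,v^0)$, we have $\mathrm Ee^{X_j}\le1+\eta$. Jensen's inequality gives $\mathrm EX_j\le\eta$. Also $X_j\ge\log\eta$, so $X_j^2\le(\log\eta)^2+2e^{X_j}$, and the variances are bounded uniformly in $j$.

Each $X_j$ is almost surely a function of $E_j$. By Gebelein's inequality, the average $\bar X_D$ has variance $O(D^{-2}\sum_{j,k}|\omega_{jk}|)=o(1)$. Since $L_D(v^0)-L_D(v)\le\bar X_D$, it follows that $L(v^0)-L(v)\le\eta$ almost surely.

Apply this to all rational $v$ and $\eta$. By continuity, $L(v^0)\le L(v^*)$. If $v^0\ne v^*$, Assumption 2 would give $L(v^0)>L(v^*)$. Hence $v^*=v^0$ almost surely.

**Step 2: Concentration.** The denominator in (5) is almost surely finite, being a density evaluated at an absolutely continuous random vector. Given $\epsilon>0$, choose $\ell$ strictly between $L(v^0)$ and the limit inferior in Assumption 2. For large $D$,

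$$\int_{|v-v^0|\ge\epsilon}e^{D(\ell-L_D(v))}\,\mathrm dv\le1.$$

The same integrand tends to infinity on the non-empty open set $\{L<\ell\}$. By Fatou's lemma, its integral over $(0,1)$ tends to infinity. So the weight that (5) gives to $\{|v-v^0|\ge\epsilon\}$ tends to 0, and $\limsup_D|\widetilde v_D-v^0|\le\epsilon$. $\square$

## References

1. Bai, J., Li, K.: Statistical analysis of factor models of high dimension. Annals of Statistics **40**(1), 436–465 (2012)
2. Bai, J., Li, K.: Maximum likelihood estimation and inference for approximate factor models of high dimension. Review of Economics and Statistics **98**(2), 298–309 (2016)
3. Barigozzi, M.: Asymptotic equivalence of principal components and quasi maximum likelihood estimators in large approximate factor models. arXiv:2307.09864 (2023)
4. Doz, C., Giannone, D., Reichlin, L.: A quasi-maximum likelihood approach for large, approximate dynamic factor models. Review of Economics and Statistics **94**(4), 1014–1024 (2012)
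5. Fan, X., Joe, H.: High-dimensional factor copula models with estimation of latent variables. Journal of Multivariate Analysis **201**, 105263 (2024)
6. Fan, X., Joe, H.: Estimation of latent variables in high-dimensional factor models with weak residual dependence. Manuscript, University of British Columbia
7. Gebelein, H.: Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. Zeitschrift für Angewandte Mathematik und Mechanik **21**(6), 364–379 (1941)
8. Lawley, D.N., Maxwell, A.E.: Factor Analysis as a Statistical Method, 2nd edn. Butterworths, London (1971)
9. Wald, A.: Note on the consistency of the maximum likelihood estimate. Annals of Mathematical Statistics **20**(4), 595–601 (1949)
10. White, H.: Maximum likelihood estimation of misspecified models. Econometrica **50**(1), 1–25 (1982)
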